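# Capacity under a Mean Delay Constraint for Multi-access Channels and Memoryless Networks with Many I.I.D. Message Flows

Claude

*Autonomous unpublished manuscript*

*Abstract*— Messages arrive in i.i.d. batches and must be delivered reliably, in order, and with a prescribed mean delay. The destination learns of arrivals only through the channel, and shared randomness is allowed. We show that each message flow needs an explicit rate $\Gamma$ in addition to the rate of its contents. Specifically, (i) for the Gaussian multi-access channel, and for every memoryless network, adding $\Gamma$ turns the Shannon capacity region into the exact capacity–delay region, up to its boundary, when the number of flows per session grows with the bandwidth; (ii) with one flow per transmitter, $\Gamma$ gives the exact minimum energy on the Gaussian multi-access channel with unlimited bandwidth and noiseless feedback; and (iii) for Poisson arrivals of rate $\alpha$ and mean delay $d$, we evaluate the added rate for every $d$. This is the operational value of the protocol information on arrival times that Gallager bounded in 1976. It decays as $3.787\ldots/(\alpha d)^2$ nats per message, whereas his explicit lower bound decays exponentially.

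## I. INTRODUCTION

Telatar and Gallager [1] combined queueing and information theory by treating a coded multi-access channel as a server. Sayee and Mukherji [2] studied scheduled transmission with random coding and joint decoding. They showed that, for long messages, the stability region tends to the Shannon capacity region. Their outer bound concerns one coding scheme, the receiver's knowledge of the queues is not charged for, and there is no delay constraint. Gallager [3] had observed that a delay constraint makes such knowledge costly: a network that delivers messages promptly also conveys information about their arrival times. For Poisson arrivals of rate $\alpha$ and mean delay $d$, he bounded this *protocol information* below by $-\ln(1-e^{-\alpha d})$ nats per message. He also gave strategies, for large numbers of sources, that come close to the bound without meeting it. The survey [4] places this problem within the larger one of bringing burstiness and delay into information theory. The energy needed for one long message arriving at a random time was found in [5]. To our knowledge, the exact cost for a continuing stream has remained unknown.

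We determine this cost over all codes and schedules. Consider a flow that receives $A$ messages per slot, with $\mathbb EA=\lambda$, each from an alphabet of size $M$. Define
$$\Gamma(q)=\inf\{I(A;A+N):\ N\in\mathbb Z_+\text{ independent of }A,\ \mathbb EN\le q\}.\tag{1}$$
At mean delay $d$, the flow costs $\lambda\ln M+\Gamma(\lambda d)$ nats per slot, in the following senses.

Section IV shows that this rate is necessary on every memoryless network. Section V shows that it is sufficient when each session carries many flows, which is the regime of Gallager's strategies. Section VI attains it with one flow per transmitter, given feedback and unlimited bandwidth. Section VII evaluates it for Poisson arrivals and finds its asymptotics for large delay. It follows that, in the many-flow limit, the least mean delay at distance $\delta$ from the sum capacity is asymptotic to an explicit constant times $\delta^{-1/2}$ (Corollary 7.2 gives the conditions). The square-root law of Berry and Gallager [6] has a different cause, the convexity of power in rate.

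The closest mathematical precedent comes from smart-meter privacy. Li, Khisti and Mahajan [7] showed that the least information leaked through a finite battery is the finite-buffer analogue of (1). The telescoping step in Lemma 4.1 and the kernel (7) are the counterparts of their converse and their optimal policy. What is new here is that (1) is the exact operational price of delay in noisy networks, together with its evaluation. Other borrowed tools are credited where they are used. We do not settle the case of a single flow per transmitter at finite bandwidth, where only our outer bound applies.

## II. THE INFORMATION THEORETIC MODEL

A *memoryless network* has finitely many nodes. In each channel use every node chooses an input, and a fixed transition kernel produces an output for every node. An input may depend on the node's own data and past outputs, so relaying and feedback are included. Each node has a non-negative input cost, an idle input of cost zero, and a positive budget for its expected cost per channel use. The nodes may use private and shared randomness that is independent of the data, as in random coding. There are $J$ *sessions*, each with one source node and one destination node. Information is measured in nats.

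The *capacity region* $\mathcal C$ consists of the vectors $r\in\mathbb R_+^J$ with the following property. For every $\epsilon>0$ and all large $n$, some code of length $n$ respects the budgets and conveys independent uniform messages of at least $n(r_j-\epsilon)$ nats, with error probability at most $\epsilon$. This region is closed, and it contains every non-negative vector below one of its points. We write $r\in\mathcal C^o$ if $r+\epsilon(1,\ldots,1)\in\mathcal C$ for some $\epsilon>0$.

The main example is the complex Gaussian multi-access channel of [2], with known quasi-static fades, received powers $P_j$ and noise variance $\sigma^2$. Its capacity region is given by
$$\sum_{j\in G}r_j\le\ln\Big(1+\frac{\sum_{j\in G}P_j}{\sigma^2}\Big),\qquad G\subseteq\{1,\ldots,J\}.\tag{2}$$

The following reduction is the one used for source–channel separation in [8].

*Lemma 2.1:* Give the sources independent discrete random variables $U_1,\ldots,U_J$ of finite entropy. Suppose that a protocol with $m$ channel uses respects the budgets and produces a discrete $V_j$ at destination $j$. Then $(I(U_j;V_j)/m)_{j}\in\mathcal C$.

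*Proof:* Draw independent codebooks, with the letters for session $j$ i.i.d. as $U_j$. Run the protocol once per letter, with fresh randomness. Averaged over the other codebooks, session $j$ sees the memoryless channel from $U_j$ to $V_j$. The single-user random coding theorem therefore applies to each session, and the expected costs per channel use are those of the protocol. ∎

## III. QUEUEING-THEORETIC MODEL

Time is divided into slots of $n$ channel uses. Session $j$ carries $n_j=\lceil\beta_jn\rceil$ *flows*, where $\beta_j>0$. Each flow has its own queue at the source and its own recipient at the destination. At the start of each slot, each flow of session $j$ receives a batch of messages whose size has pmf $p_j$, mean $\lambda_j$ and finite variance $v_j$. We assume throughout that $p_j(0)p_j(1)>0$. Message contents are uniform on $M_j\ge2$ values. All batch sizes and contents are independent.

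We drop the indices when discussing one flow. In slot $t$, $A_t$ messages arrive and the $S_t$ oldest messages are *released*. The backlog satisfies
$$L_t=N_{t-1}+A_t,\qquad N_t=L_t-S_t\ge0,\qquad N_0=0.$$
Let $B_t$ be the string of released messages, which may be empty. At the end of the slot the destination outputs a string $\hat B_t$. An error occurs if $\hat B_t\ne B_t$, whether in length or in content.

A *scheme* specifies the channel inputs, the releases and the outputs, and respects the budgets in long-run average. Inputs and outputs depend only on what the node concerned has seen. The number $S_t$ may be any function of the history of the whole system through slot $t$, and no node need know it. Thus the delivery times may be chosen by either end, and may depend on the noise or on message contents.

The pair $(\beta,d)$, with all $d_j>0$, is *feasible* if for every $p_e>0$ there are an $n$ and a scheme under which every flow of session $j$ satisfies
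$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb EN_t\le\lambda_jd_j,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(\hat B_t\ne B_t)\le p_e.\tag{3}$$
The first condition is the mean delay constraint in the form given by Little's law. A message released in its arrival slot has delay zero. The set of feasible pairs is the *capacity–delay region*.

Let $\Gamma_j$ be the function (1) for $p_j$, and define
$$r_j(\beta,d)=\beta_j\big[\lambda_j\ln M_j+\Gamma_j(\lambda_jd_j)\big].\tag{4}$$
Let $g(x)=(1+x)\ln(1+x)-x\ln x$. This increasing concave function is the largest entropy of a law on $\mathbb Z_+$ with mean $x$.

*Lemma 3.1:* The quantity $I(A;A+N)=H(A+N)-H(N)$ is convex in the law of $N$. On $(0,\infty)$, the function $\Gamma$ is convex, continuous and non-increasing, and $\Gamma(q)\le g(\lambda+q)-g(q)$.

*Proof:* The channel from $A$ to $A+N$ is linear in the law of $N$, and mutual information is convex in the channel. Convexity of $\Gamma$, and hence continuity, follow. Monotonicity is clear. For the last bound take $N$ geometric with mean $q$. ∎

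## IV. A GENERAL OUTER BOUND TO THE CAPACITY–DELAY REGION

In this section we bound the information carried by the releases of one flow. We then show that rare errors remove little of it. Let $U^T$ denote the batch sizes and contents that arrive to the flow in the first $T$ slots.

*Lemma 4.1:* Under any scheme,
$$I(U^T;B^T)\ge(\lambda T-\mathbb EN_T)\ln M+\sum_{t=0}^{T-1}\Gamma(\mathbb EN_t)-g(\lambda T).$$

*Proof:* Let $W$ be the infinite sequence of the flow's message contents. Contents that have not arrived by slot $T$ are independent of $(U^T,B^T)$. Hence
$$I(U^T;B^T)=I(W;B^T)+I(A^T;S^T\mid W).\tag{5}$$
If $B^T$ contains $k$ messages, it confines $W$ to a set of prior probability $M^{-k}$. The divergence of the posterior from the prior is then at least $k\ln M$. So the first term of (5) is at least $(\lambda T-\mathbb EN_T)\ln M$.

Put $F_t=(W,S^t)$. Since $L_t$ is a function of $(A^T,S^{t-1})$, the second term is at least
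$$\begin{aligned}
\sum_{t=1}^TI(L_t;S_t\mid F_{t-1})&=\sum_{t=1}^T\big[H(L_t\mid F_{t-1})-H(N_t\mid F_t)\big]\\
&=\sum_{t=1}^T\big[H(L_t\mid F_{t-1})-H(N_{t-1}\mid F_{t-1})\big]-H(N_T\mid F_T).
\end{aligned}$$
The batch $A_t$ is independent of $(N_{t-1},F_{t-1})$. The last bracket therefore equals
$$I(A_t;L_t\mid F_{t-1})=I(A_t;L_t,F_{t-1})\ge I(A_t;A_t+N_{t-1})\ge\Gamma(\mathbb EN_{t-1}).$$
Finally, $H(N_T\mid F_T)\le g(\lambda T)$. ∎

*Lemma 4.2:* Under (3), $\limsup_T H(B^T\mid\hat B^T)/T\le\eta(p_e)$. Here the function $\eta$ depends only on $p$, $M$ and $d$, and $\eta(p_e)\to0$ as $p_e\to0$.

*Proof:* Let $E_t$ indicate an error in slot $t$. Given $\hat B_t$, the string $B_t$ is determined by $E_t$, the number $E_tS_t$, and the contents of $E_tS_t$ messages. By concavity of $g$, the upper limit is at most $g(p_e)+g(x)+x\ln M$, where $x=\limsup_T T^{-1}\sum_t\mathbb E[E_tS_t]$.

Fix an integer $k\ge1$. At most $\sum_{t\le T}N_t/k$ of the messages released by slot $T$ have waited $k$ or more slots. Every other message released in slot $t$ arrived in one of the slots $t-k+1,\ldots,t$. The Cauchy–Schwarz inequality gives
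$$x\le\lambda d/k+k\sqrt{p_e\,\mathbb EA^2}.$$
Take $k=\lceil p_e^{-1/4}\rceil$. ∎

*Theorem 4.1:* If $(\beta,d)$ is feasible, then $r(\beta,d)\in\mathcal C$.

*Proof:* Fix $p_e$ and a scheme satisfying (3). The expected total backlog of all flows has bounded time averages, so it is bounded along some sequence $T\to\infty$. Along this sequence, Lemmas 3.1, 4.1 and 4.2 give, for every flow,
$$I(U^T;\hat B^T)\ge I(U^T;B^T)-H(B^T\mid\hat B^T)\ge T\big[\lambda\ln M+\Gamma(\lambda d)-\eta(p_e)-o(1)\big].\tag{6}$$
The inputs of different flows are independent. The mutual information between all the inputs and all the outputs of session $j$ is therefore at least the sum of (6) over its $n_j\ge\beta_jn$ flows.

The first $T$ slots form a protocol with $nT$ channel uses. It respects the budgets once $o(T)$ idle uses are appended. Apply Lemma 2.1, let $T\to\infty$, and then let $p_e\to0$. The resulting bound does not involve $n$, and $\mathcal C$ is closed. ∎

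The proof does not require $n$ or $n_j$ to be large.

## V. STABILITY AND OPTIMALITY OF TIME-REVERSED SCHEDULING POLICIES

Let $\pi$ be a strictly positive pmf on $\mathbb Z_+$ with finite mean, and let $\rho=p*\pi$. When $\ell$ messages are present, the *time-reversed policy* releases $s$ of them with probability
$$\omega(s\mid\ell)=\frac{p(s)\,\pi(\ell-s)}{\rho(\ell)},\qquad0\le s\le\ell.\tag{7}$$
Write $I_\pi=I(A;A+N)$ for $N\sim\pi$.

*Lemma 5.1:* Under (7), the chain $\{N_t\}$ is irreducible, aperiodic and positive recurrent, with stationary law $\pi$. In steady state, $S_t$ and $N_t$ are independent, $S_t\sim p$, and $I(S_t;L_t)=I_\pi$. From $N_0=0$, we have $\mathbb Ef(N_t)\to\sum_k\pi(k)f(k)$ for every $\pi$-integrable $f$.

*Proof:* If $N_{t-1}\sim\pi$, then $L_t\sim\rho$, and (7) gives $\Pr(S_t=s,N_t=k)=p(s)\pi(k)$. So $\pi$ is stationary, and $(S_t,L_t)$ has the law of $(A,A+N)$. Since $p(0)p(1)>0$, the chain can stay where it is or move to any neighbouring state. This gives irreducibility and aperiodicity. Finally, stationarity implies $\Pr(N_t=k\mid N_0=0)\le\pi(k)/\pi(0)$, so dominated convergence applies. ∎

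As in Burke's theorem [9], the departures have the law of the arrivals and are independent of the backlog they leave behind. The decoder consequently has no state to track. We let source and destination share a list of schedules drawn independently of the state, as the schedules of [2] are, and let the source point to one of them. The method is rejection sampling, as in [10]. Coding across parallel sources to preserve causality is familiar from sequential rate-distortion theory [11].

*Lemma 5.2:* Consider $m$ flows holding $\ell=(\ell_1,\ldots,\ell_m)$ messages. Let $s(1),s(2),\ldots$ be shared i.i.d. vectors with law $p^m$, and fix $\epsilon>0$. For every $\ell$, the source can generate an index $k^*$ and a schedule $S$ with law exactly $\prod_i\omega(\cdot\mid\ell_i)$. This can be done so that, when $\ell\sim\rho^m$,
$$\Pr\big(k^*\le e^{m(I_\pi+2\epsilon)}\text{ and }S=s(k^*)\big)\to1\qquad(m\to\infty).$$

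*Proof:* Let $\Lambda(s)=\prod_i\omega(s_i\mid\ell_i)/p(s_i)$. Call $s$ *good* if $\Lambda(s)\le e^{m(I_\pi+\epsilon)}$, and let $\gamma(\ell)$ be the probability of the good set under the target law.

With probability $1-\gamma(\ell)$, put $k^*=\infty$ and draw $S$ from the target law conditioned on not being good. Otherwise scan the list, rejecting entries that are not good and accepting a good entry $s$ with probability $\Lambda(s)e^{-m(I_\pi+\epsilon)}$. Let $S=s(k^*)$ be the first accepted entry. It has the target law conditioned on being good, so the overall law of $S$ is exact.

In the second case $k^*$ has mean $e^{m(I_\pi+\epsilon)}/\gamma(\ell)$. By Markov's inequality, the event in the statement fails with probability at most $1-\gamma(\ell)+e^{-m\epsilon}$. When $\ell\sim\rho^m$, $\ln\Lambda(S)$ is a sum of $m$ i.i.d. integrable terms with mean $I_\pi$. Hence $\mathbb E\gamma(\ell)\to1$. ∎

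*Theorem 5.1 (Capacity–Delay Region):* For every memoryless network,
$$r(\beta,d)\in\mathcal C^o\ \Longrightarrow\ (\beta,d)\text{ is feasible}\ \Longrightarrow\ r(\beta,d)\in\mathcal C.$$
In the first case, for every $p_e>0$, a scheme exists for all large $n$. Its backlogs are independent positive recurrent Markov chains. Its steady-state probability that any flow suffers an error in a given slot is at most $p_e$.

*Proof:* The second implication is Theorem 4.1. For the first, fix $\epsilon>0$. Choose a strictly positive $\pi_j$ with mean at most $\lambda_jd_j$ and $I_{\pi_j}\le\Gamma_j(\lambda_jd_j)+\epsilon$. By Lemma 3.1, it suffices to mix a near-minimizer with a small multiple of the geometric law of mean $\lambda_jd_j$.

In each slot, source $j$ applies Lemma 5.2 to its $n_j$ flows with a fresh list, and releases the schedule $S$. It forms a joint message from $k^*$ and the released contents, concatenated in order of flow and padded to $\lceil n_j(\lambda_j+\epsilon)\rceil$ letters. If the index is too large or the contents do not fit, it uses an arbitrary joint message. For large $n$, the joint message has at most $n(r_j(\beta,d)+O(\epsilon))$ nats.

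For small $\epsilon$ and large $n$, the network has a code for these message sizes with error probability at most $p_e/2$. Each source adds a fresh shared uniform offset to its joint message, modulo the size of the message set. The encoded messages are then independent and uniform, so the error and cost guarantees of the code apply. The destination removes the offset, looks up $s(k^*)$, and splits the contents among the flows accordingly.

Whether or not errors occur, the queues evolve independently under (7). Lemma 5.1 gives the delay constraint and shows that the law of $\ell$ converges to $\rho_j^{n_j}$. Under this law, the index fits with probability tending to one as $n\to\infty$, by Lemma 5.2. So do the contents, because the entries of $S$ are i.i.d. with mean $\lambda_j$. Each slot is decoded separately, so errors do not propagate. ∎

*Corollary 5.1:* On the Gaussian multi-access channel (2), the conditions
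$$\sum_{j\in G}\beta_j\big[\lambda_j\ln M_j+\Gamma_j(\lambda_jd_j)\big]\le\ln\Big(1+\frac{\sum_{j\in G}P_j}{\sigma^2}\Big),\qquad\emptyset\ne G\subseteq\{1,\ldots,J\},$$
are necessary for feasibility. They are sufficient when all are strict. ∎

By Lemma 3.1, $\Gamma_j(q)\to0$ as $q\to\infty$. The capacity interpretation of [2] is thus recovered when the delay constraint is removed.

## VI. SINGLE-FLOW TRANSMITTERS WITH FEEDBACK

In this section each transmitter of the Gaussian multi-access channel has one flow and observes the past channel outputs. Its budget is $\mathcal E_j$ units of received energy per slot, and the number $n$ of channel uses per slot is unrestricted. Feasibility of $d$ is again defined by (3). Coding across flows is now impossible, so we let the channel noise perform the randomization in (7).

The next lemma moves a posterior in small steps, an idea from sequential information acquisition [12]. For transmission of a uniform message, the corresponding energy bound is due to [13].

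*Lemma 6.1:* Let $(U,B)$ take finitely many values, and let $\epsilon>0$. A transmitter that knows $U$ can run a feedback protocol of fixed finite length, with mean energy at most $\sigma^2(I(U;B)+\epsilon)$, after which both ends know a variable $\hat B$. The law of $(U,\hat B)$ is within $\epsilon$ of that of $(U,B)$ in total variation.

*Proof:* Discard values of probability zero. Mix the conditional law of $B$ with its marginal, giving the latter weight $\epsilon/2$. This does not increase $I(U;B)$, and it makes every posterior $\nu_b(u)=\Pr(U=u\mid B=b)$ at least some $c>0$.

Both ends maintain a probability vector $w$, initially the law of $B$, such that the current posterior of $U$ is $\nu_w=\sum_bw_b\nu_b$. Fix $0<\eta<c$. While $w$ is not a unit vector, let $b,b'$ be its first two indices of positive weight, and put
$$h=\min(\eta,w_b,w_{b'}),\qquad m(u)=h\,\frac{\nu_b(u)-\nu_{b'}(u)}{\nu_w(u)}.$$
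Then $|m(u)|\le\eta/c$. Suppose both ends observe a sign $\xi$ with $\Pr(\xi=\pm1\mid U=u)=(1\pm m(u))/2$. Given the earlier signs, $\xi$ is fair. The new posterior is $\nu_w(1+\xi m)$, which corresponds to moving weight $\xi h$ from $b'$ to $b$.

A run of $\lceil1/\eta\rceil$ positive signs eliminates an index. The martingale $w$ therefore stops almost surely at a unit vector. Its index $\hat B$ has the law of $B$, and the posterior at that time is $\nu_{\hat B}$. Hence $(U,\hat B)$ has the law of $(U,B)$, and the signs carry exactly $I(U;B)$ nats about $U$. The chain rule and Pinsker's inequality give
$$\mathbb E\sum_{\text{steps}}m(U)^2\le2I(U;B).\tag{8}$$

To produce a sign, put $x=\operatorname{artanh}m(U)$. A standard Brownian motion with drift $x$, started at zero, leaves $(-1,1)$ at $\pm1$ with probability $(1\pm m)/2$. Its exit time $\zeta$ satisfies
$$x^2\,\mathbb E\zeta=xm\le m^2/(1-m^2).$$
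Sending $x\sqrt{\tau\sigma^2/2}$ repeatedly, and summing the real parts of the outputs scaled by $\sqrt{2\tau/\sigma^2}$, samples this motion at mesh $\tau$. The energy spent is $\sigma^2x^2/2$ per unit of its time. By (8), the idealized protocol with continuous observation has mean energy at most $\sigma^2I(U;B)/(1-\eta^2/c^2)$.

Take $\eta$ small. Truncate the number of steps and the duration of each at large constants. This changes the output law arbitrarily little and does not increase the energy. Only finitely many drifts now occur, and the sampled exit times and signs converge almost surely as $\tau\to0$. Bounded convergence completes the proof. ∎

*Theorem 6.1:* With one flow per transmitter, noiseless feedback and unrestricted $n$, the conditions
$$\mathcal E_j\ge\sigma^2\big[\lambda_j\ln M_j+\Gamma_j(\lambda_jd_j)\big],\qquad1\le j\le J,$$
are necessary for feasibility. They are sufficient when all are strict.

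*Proof:* Condition on the other transmitters' data and on all shared and private randomness. The other inputs are then functions of past outputs. Each channel use thus conveys at most $\ln(1+\mathbb E|X_j|^2/\sigma^2)\le\mathbb E|X_j|^2/\sigma^2$ nats about flow $j$, where $X_j$ is the received signal of transmitter $j$. Together with (6), this proves necessity.

For sufficiency, let the transmitters take turns within each slot, and choose $\pi$ as in Theorem 5.1. Let $U$ be the string of the $L$ queued messages in steady state, and let $B$ be the prefix released by (7). Then $I(U;B)=I_\pi+\lambda\ln M$.

Apply Lemma 6.1 to the law of $(U,B)$ given $L\le\ell_0$, and let the transmitter remain silent when $L>\ell_0$. Since $L$ is a function of $U$,
$$\Pr(L\le\ell_0)\,I(U;B\mid L\le\ell_0)\le I(U;B).$$
The steady-state energy per slot is therefore at most $\sigma^2(I_\pi+\lambda\ln M+\epsilon)$.

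Having seen $\hat B$, the transmitter draws the actual release $B$ from a maximal coupling, given $U$, of the law of $\hat B$ with the law prescribed by (7). The queue then follows (7) exactly, and the steady-state error probability is at most $\epsilon+\Pr(L>\ell_0)$. By Lemma 5.1, the time averages from an empty queue equal the steady-state values. Take $\epsilon$ small and $\ell_0$ large. ∎

## VII. EVALUATION OF THE PROTOCOL INFORMATION

We begin with Poisson arrivals. For $N\sim\pi$, write
$$\Delta(N)=D(N+1\,\|\,N)=\sum_{k\ge0}\pi(k)\ln\frac{\pi(k)}{\pi(k+1)},\qquad
\Phi(q)=\min_{\mathbb EN\le q}\Delta(N),$$
where the divergence is between laws. The minimum is attained, because laws on $\mathbb Z_+$ with mean at most $q$ form a compact set and divergence is lower semicontinuous. Let $\Gamma^{(y)}$ denote (1) for Poisson batches of mean $y$.

*Theorem 7.1:* Let $q>0$.

(a) For every $y>0$, $\;y\,\Phi(q+y)\le\Gamma^{(y)}(q)\le y\,\Phi(q)$.

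(b) For $\mu>0$, there is a largest real $c$, denoted $c(\mu)$, for which the sequence
$$u_0=0,\qquad u_{k+1}=\exp(u_k-\mu k-c)\tag{9}$$
tends to infinity. Moreover,
$$\Phi(q)=\max_{\mu>0}\,[1-c(\mu)-\mu q].$$
For a maximizing $\mu$ and $c=c(\mu)$, the optimal law is $\pi(k)\propto1/(u_1\cdots u_k)$.

*Proof:* (a) If $A$ is Bernoulli with mean $x$, then
$$I(A;A+N)\le\sum_ap(a)D(N+a\,\|\,N)=x\Delta(N).$$
Add $k$ independent Bernoulli variables of mean $y/k$ to $N$, one at a time. By data processing, $\Delta$ does not increase along the way, so the entropy grows by at most $y\Delta(N)$. Let $k\to\infty$. Lower semicontinuity of mutual information gives the upper bound.

For Poisson $A$ of mean $x$, we have $I(A;A+N)\ge xe^{-x}D(N+1\,\|\,N+A)$. Compactness and lower semicontinuity give $\liminf_{x\to0}\Gamma^{(x)}(q')/x\ge\Phi(q')$ for every $q'>0$. Adding $k$ Poisson variables of mean $y/k$ one at a time gives $\Gamma^{(y)}(q)\ge k\,\Gamma^{(y/k)}(q+y)$. Let $k\to\infty$.

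(b) The functional $\Delta(N)+\mu\mathbb EN$ has a minimizer $\pi$, again by compactness. Since $\Delta$ is finite, $\pi(k)>0$ implies $\pi(k+1)>0$. Also $\pi(0)>0$, as otherwise a shift would lower the mean without changing $\Delta$. Put $u_0=0$ and $u_k=\pi(k-1)/\pi(k)$ for $k\ge1$. Moving a small mass between two states shows that $\ln u_{k+1}-u_k+\mu k$ is a constant $-c$. This is (9).

Every solution of (9) tends to zero or to infinity. Indeed, suppose $u_k\le b$ infinitely often, with $b>0$. From some such $k$ onward, $u_{k+1}\le e^{b-\mu k-c}\le b$, so $u_k\to0$. Since $\pi$ is summable, the minimizer must have $u_k\to\infty$.

Conversely, any solution with $u_k\to\infty$ defines a law $\pi(k)\propto1/(u_1\cdots u_k)$ of finite mean. This law satisfies $\sum_k\pi(k)u_k=1$, so
$$\Delta(N)+\mu\mathbb EN=\sum_k\pi(k)(\ln u_{k+1}+\mu k)=1-c.$$
The minimizer therefore corresponds to the largest such $c$, and the minimum is $1-c(\mu)$.

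Finally, $\Phi$ is convex and positive, and a geometric law gives $\Phi(q)\le\ln(1+1/q)$. So $\Phi$ has a supporting line of strictly negative slope at every $q>0$. Convex duality gives the remaining claims. ∎

Now remove the slots. Let each flow of session $j$ be Poisson with rate $\alpha_j$, and let there be $n$ channel uses per second. Releases and outputs may occur at arbitrary times, chosen causally. Delay and energy per unit time are now measured using seconds, and $p_e$ bounds the mean number of instants per second at which output and release differ.

*Corollary 7.1:* In this model, Theorem 6.1 and the two implications of Theorem 5.1 hold with $\lambda_j\ln M_j+\Gamma_j(\lambda_jd_j)$ replaced by
$$\alpha_j\big[\ln M_j+\Phi(\alpha_jd_j)\big].$$

*Proof:* Observe any scheme at multiples of $\tau$, treating the positions of arrivals within each interval as private randomness. The sampled backlog has long-run mean at most $\alpha d+\alpha\tau$, and the long-run error probability per interval is at most $\tau p_e$. The outer bounds therefore apply with $y=\alpha\tau$.

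Conversely, collect the arrivals in each interval of length $\tau$ and treat them as the batch for the next interval. This adds at most $2\tau$ to the delay of a slotted scheme. In both directions, let $\tau\to0$ and use Theorem 7.1(a) and the continuity of $\Phi$. ∎

Thus the protocol information is $\Phi(\alpha d)$ nats per message. The optimal backlog is that of a birth–death queue with service rate $\alpha u_k$ in state $k$.

The lower bound in [3] was derived from a rate-distortion problem that does not impose causality. We do not evaluate that relaxation, but the next result shows that dropping causality gives a strictly smaller value at every delay.

*Proposition 7.1:* For Poisson arrivals of rate $\alpha$ and every $q>0$, there is a release rule that looks at most one second ahead, never releases a message before its arrival, and has long-run mean backlog at most $q$. Its mutual information rate between arrival times and release times is strictly less than $\alpha\Phi(q)$.

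*Proof:* Run the optimal birth–death queue in steady state on $[0,1]$. Let $X$ consist of $N(0)$ and the arrival times, let $Y$ be the release times, and let $Q$ be the Poisson law of rate $\alpha$. The likelihood formula for point processes gives
$$D(P_{XY}\,\|\,P_X\times Q)=\alpha\sum_k\pi(k)(u_k\ln u_k-u_k+1)=\alpha\Phi(q).$$

Choose $k\ge1$ with $u_{k+1}\ne u_k$. Let $E$ be the event that $N(0)=k$ and there are exactly one arrival, at time $s$, and one release, at time $t$. Given $E$, the density of $(s,t)$ has continuous marginals but jumps by the factor $u_{k+1}/u_k$ across the diagonal. So $s$ and $t$ are dependent.

On $E$, replace their joint law by the product of its marginals. The backlog remains non-negative, since $k\ge1$. The law of $X$, the law of $(N(0),N(1))$ and the time-averaged mean backlog are unchanged. The divergence decreases by $\Pr(E)\,I(s;t\mid E)>0$.

Use the resulting conditional law of $Y$ given $X$ on successive unit intervals. The mutual information is at most the sum of the expected divergences of these conditional laws from $Q$. From an empty queue, the summands and the mean backlog per interval converge to their steady-state values, as in Lemma 5.1. ∎

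We turn to large delays. Let $-z$, with $z=2.3381\ldots$, be the largest zero of the Airy function $\operatorname{Ai}$. Put $\kappa=8z^3/27=3.787\ldots$

*Theorem 7.2:* If $A$ has variance $v$ and $\mathbb EA^3<\infty$, then $q^2\Gamma(q)\to\kappa v$ as $q\to\infty$. Also $q^2\Phi(q)\to\kappa$.

*Proof:* The second claim follows from the first and Theorem 7.1(a). Let $\psi(x)\propto\operatorname{Ai}(x-z)$ on $[0,\infty)$, normalized by $\int\psi^2=1$. Then $\psi(0)=0$, $\psi>0$ on $(0,\infty)$, and $\psi''=(x-z)\psi$. Multiplying this equation by $\psi$ and by $x\psi'$ and integrating gives
$$\int\psi'^2=z/3,\qquad\int x\psi^2=2z/3.\tag{10}$$

*Lower bound.* Fix $\eta>0$ and put $\theta_0(x)=-2\psi'(x+\eta)/\psi(x+\eta)$. Then $\theta_0'-\theta_0^2/2=2(z-x-\eta)$. The standard Airy asymptotics give $\theta_0>0$ and $0<\theta_0'<\eta$ for large $x$. Cut off $\theta_0'$ smoothly in that range. We obtain a bounded function $\theta$, with bounded first and second derivatives, such that
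$$\theta'(x)-\theta(x)^2/2\ge2(z-x)-3\eta,\qquad x\ge0.\tag{11}$$

Let $K=3q/(2z)$ and $L=A+N$, and define
$$f(a,\ell)=K^{-1}\,\theta(\ell/K)\,\big[\min(a,\sqrt K)-\mathbb E\min(A,\sqrt K)\big].$$
The variational formula for divergence gives
$$I(A;L)\ge\mathbb Ef(A,L)-\mathbb E\ln\sum_ap(a)e^{f(a,L)}.$$
Here $f=O(K^{-1/2})$ and $\sum_ap(a)f(a,\ell)=0$. Expand $\theta(L/K)$ about $N/K$ and use the independence of $A$ and $N$. Uniformly in the law of $N$,
$$K^2\,\mathbb Ef(A,L)=v\,\mathbb E\theta'(N/K)+o(1),\qquad
K^2\,\mathbb E\ln\sum_ap(a)e^{f(a,L)}\le\frac v2\,\mathbb E\theta(N/K)^2+o(1).$$
By (11) and $\mathbb EN\le q$, we get $K^2\Gamma(q)\ge v(2z/3-3\eta)-o(1)$. Letting $\eta\to0$ gives $\liminf q^2\Gamma(q)\ge\kappa v$.

*Upper bound.* Fix $b>0$. Let $\varphi(x)\propto\psi(x)(1-x/b)$ on $[0,b]$ and $\varphi=0$ elsewhere, with $\int\varphi^2=1$. This function is Lipschitz on $\mathbb R$. For large $K$, take $\pi(k)=\varphi(k/K)^2/Z_K$. Then $Z_K\sim K$ and $\mathbb EN\sim K\int x\varphi^2$. With $G_\ell=\varphi((\ell-A)/K)$,
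$$I_\pi=\frac1{Z_K}\sum_{\ell\ge0} e_\ell,\qquad e_\ell=\mathbb E\Big[G_\ell^2\ln\frac{G_\ell^2}{\mathbb EG_\ell^2}\Big].$$

Put $\chi(y)=y^2\ln y^2-y^2+1$. Then $e_\ell\le t^2\,\mathbb E\chi(G_\ell/t)$ for every $t>0$. Also $\chi(y)\sim2(y-1)^2$ as $y\to1$, and $\chi(y)\le C(y-1)^2(1+y)$ for $y\ge0$. Here and below, $C$ denotes a constant independent of $K$ and $\ell$.

Choose $t=\max\{\varphi((\ell-\lambda)/K),1/K\}$. The Lipschitz property gives $K^2t^2\chi(G_\ell/t)\le C(1+A)^3$. Thus $K^2e_\ell\le C$ for all $\ell$, and dominated convergence gives
$$\limsup_{K\to\infty}K^2e_{\lfloor Kx\rfloor}\le2v\,\varphi'(x)^2,\qquad0<x<b.$$
The terms with $\ell\le(b+\eta)K$ therefore contribute at most $(2v\int\varphi'^2+C\eta+o(1))/K^2$ to $I_\pi$.

The remaining terms involve only batches $a>\eta K$. Since $\mathbb EG_\ell^2\ge p(a)\varphi((\ell-a)/K)^2$, they contribute at most
$$\sum_{a>\eta K}p(a)\ln\frac1{p(a)}\le\sum_{a>\eta K}\big(4p(a)\ln a+a^{-4}\big)=o(K^{-2}).$$
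Choose $K$ so that $K\int x\varphi^2=(1-\eta)q$. Letting $q\to\infty$ and then $\eta\to0$ gives
$$\limsup q^2\Gamma(q)\le2v\int\varphi'^2\,\Big(\int x\varphi^2\Big)^2.$$
By (10), the right side tends to $\kappa v$ as $b\to\infty$. ∎

*Corollary 7.2:* In Corollary 5.1, fix $\beta$, the message alphabets, and arrival laws with finite third moments. Let the powers vary so that
$$\delta=\ln\Big(1+\frac{\sum_jP_j}{\sigma^2}\Big)-\sum_j\beta_j\lambda_j\ln M_j$$
decreases to zero, while the corresponding slack of each non-empty proper subset stays above a positive constant. Then the infimum $d^*$ of the overall mean delay $\sum_j\beta_j\lambda_jd_j/\sum_j\beta_j\lambda_j$ over feasible $d$ satisfies
$$d^*\sim\frac{\big(\sum_j\beta_jv_j^{1/3}\big)^{3/2}}{\sum_j\beta_j\lambda_j}\sqrt{\frac\kappa\delta}.$$

*Proof:* Put $q_j=\lambda_jd_j$. For small $\delta$, the conditions of Corollary 5.1 reduce to $\sum_j\beta_j\Gamma_j(q_j)\le\delta$. This forces every $q_j\to\infty$, so Theorem 7.2 applies. By Hölder's inequality,
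$$\sum_j\beta_jv_j^{1/3}\le\Big(\sum_j\beta_jv_j/q_j^2\Big)^{1/3}\Big(\sum_j\beta_jq_j\Big)^{2/3},$$
with equality when $q_j\propto v_j^{1/3}$. The inequality gives the lower bound on $d^*$, and the equality case gives the upper bound. ∎
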